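# Optimal Tail Bounds for Estimating Dominant Maximal Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximal correlations of a bivariate distribution are the singular values in its modal decomposition. Makur, Wornell, and Zheng showed that when the marginals are known and bounded below by $p_0$, order $ku/(p_0^2\delta^2)$ samples suffice to estimate the $k$ largest to within $\ell^1$-error $\delta$ with failure probability $e^{-u}$. Under the same assumptions, we determine the smallest achievable error up to absolute constants, for every sample size, pair of alphabets, $p_0$, $k$, and $u\ge2$. If $K$ is the smaller alphabet size, the plug-in estimator is optimal for $k\le K^{0.99}$, but not in general. For $k$ of order $K$, a logarithmic factor can be saved, even at failure probability $\exp(-K^{0.99})$. The optimal estimator converts each sample into a weak contraction and multiplies these contractions together.**

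## I. Introduction

The spectral description of dependence between two categorical variables goes back to Hirschfeld [1], Gebelein [2], and Rényi [3], and it underlies the algorithm of Breiman and Friedman [4]. Makur, Wornell, and Zheng [5] studied its estimation from finitely many samples (see also [6]). Their Theorem 3 states that the plug-in estimates of the $k$ dominant maximal correlations satisfy
$$\mathbb P\Big(\sum_{i=1}^k|\hat\sigma_i-\sigma_i|\ge\delta\Big)\le\exp\Big(\frac14-\frac{np_0^2\delta^2}{8k}\Big),\qquad 0\le\delta\le\frac{\sqrt k}{p_0\sqrt2}.\tag{1}$$
The matrix Bernstein inequality [7], which [5] applies to feature estimation, gives a second sufficient sample size, of order $k^2(\log(|\mathcal X|+|\mathcal Y|)+u)/(p_0\delta^2)$ at failure probability $e^{-u}$. Error exponents for the features are studied in [8], and the related problem of estimating a spectral gap in [9].

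Estimation of an *entire* spectrum has been studied in other observation models [10]–[13]. The closest of these is the work of Jin et al. [13], who estimate the spectrum of a $K$-vertex graph to average error $\varepsilon$ from $O(K/\varepsilon^2)$ random-neighbor queries. Logarithmic savings over plug-in methods are known for sorted distributions [14], populations of binomial parameters [15], and quantum states [16], [17].

In this paper, we replace (1) by matching upper and lower bounds (Theorem 7). In particular, for small enough $\delta$, the necessary and sufficient sample size is of order
$$\frac1{p_0\delta^2}\left(\frac{k^2\log^2(eK/k)}{\log(eK/\min\{u,k\})}+\frac{k^2}{\log(e+\delta)}+ku\right).\tag{2}$$
Section II develops the operator estimates, and section III proves both bounds.

Several ingredients have precedents. Products of independent random matrices approximate matrix functions in [18], [19], and localization by a pilot sample appears in [14], [16], [17]. Lemma 5 uses the Schrieffer–Wolff rotation [20]. The converse uses moment matching and polynomial duality as in [21], [22]; see [23] for a related problem about extreme Gaussian means. Our main device is a damping term, available because the marginals are known, that makes every factor of the random product a contraction.

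### A. Modal Decompositions and the Estimation Problem

Assume without loss of generality that $2\le K=|\mathcal X|\le|\mathcal Y|$, and fix $0<p_0\le1/|\mathcal Y|$. Let $\mathcal P$ be the set of distributions $P_{X,Y}$ whose marginal probabilities are all at least $p_0$. The *divergence transition matrix* (DTM) $\mathbf B$ has $(y,x)$th entry $P_{X,Y}(x,y)/\sqrt{P_X(x)P_Y(y)}$ and singular values $1=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_{K-1}\ge0$.

As in [5], an estimator knows the marginals and observes $n$ i.i.d. pairs $(X_j,Y_j)$. For $1\le k\le K-1$, its loss is
$$\mathcal L(\tilde\sigma)\triangleq\sum_{i=1}^k|\tilde\sigma_i-\sigma_i|.$$
Given a confidence parameter $u\ge2$, define
$$\lambda\triangleq np_0,\qquad \ell\triangleq\log\frac{eK}k,\qquad L\triangleq\log\frac{eK}{\min\{u,k\}},$$
so that $L\ge\ell\ge1$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. For a scalar random variable, $\|S\|_u\triangleq\mathbb E[|S|^u]^{1/u}$. The spectral, Frobenius, nuclear, and Ky Fan $k$-norms are $\|\cdot\|_{\rm s}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, and $\|\cdot\|_{(k)}$. The *counting function* of a list of reals gives the number of entries exceeding $s$. For a symmetric matrix $\mathbf H$, we write $N_{\mathbf H}(s)$ for the counting function of its eigenvalues.

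### B. Standard Inequalities

We use the following published results.

**(F1)** *Lidskii, Mirsky, and Hoffman–Wielandt* [24]. The $k$ largest singular values of $\mathbf M$ and $\mathbf M'$ differ in $\ell^1$ by at most $\|\mathbf M-\mathbf M'\|_{(k)}$. For symmetric matrices, the sorted eigenvalues differ in $\ell^2$ by at most $\|\mathbf M-\mathbf M'\|_{\rm F}$, and $\int|N_{\mathbf M}-N_{\mathbf M'}|\le\|\mathbf M-\mathbf M'\|_*$.

**(F2)** *Talagrand's inequality* [25], in moment form. Let $S=\sup_f|\sum_jf(X_j,Y_j)|$, over a class of centered functions with $|f|\le b$ and $n\operatorname{var}[f]\le v$. Then $\|S\|_u\le C(\mathbb E S+\sqrt{uv}+ub)$.

**(F3)** *Freedman's inequality* [26]. A martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, exceeds $s$ with probability at most $\exp(-s^2/(2v+2bs))$.

**(F4)** *Matrix moment generating function bound* [7, Lemmas 3.4 and 6.7]. If $\mathbf S$ is a sum of independent centered symmetric matrices of spectral norm at most $b$, then $\mathbb E\operatorname{tr}e^{\theta\mathbf S}\le\operatorname{tr}\exp(\theta^2\mathbb E\mathbf S^2)$ for $0\le\theta\le1/b$.

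## II. Properties of Empirical Operators

Index coordinates by the disjoint union of $\mathcal X$ and $\mathcal Y$, and define
$$\mathbf A\triangleq\begin{bmatrix}\mathbf 0&\mathbf B^{\rm T}\\\mathbf B&\mathbf 0\end{bmatrix},\quad
\mathbf Z_j\triangleq\frac{\mathbf e_{X_j}\mathbf e_{Y_j}^{\rm T}+\mathbf e_{Y_j}\mathbf e_{X_j}^{\rm T}}{\sqrt{P_X(X_j)P_Y(Y_j)}},\quad
\mathbf D_j\triangleq\frac{\mathbf e_{X_j}\mathbf e_{X_j}^{\rm T}}{P_X(X_j)}+\frac{\mathbf e_{Y_j}\mathbf e_{Y_j}^{\rm T}}{P_Y(Y_j)}.$$
The eigenvalues of the dilation $\mathbf A$ are $\pm\sigma_0,\dots,\pm\sigma_{K-1}$ and additional zeros. Direct calculation gives
$$\mathbb E\mathbf Z_j=\mathbf A,\quad \mathbb E\mathbf D_j=\mathbf I,\quad\|\mathbf Z_j\|_{\rm s}\le\frac1{p_0},\quad\mathbb E\mathbf Z_j^2\preceq\frac{\mathbf I}{p_0},\quad\operatorname{tr}\mathbb E\mathbf Z_j^2\le\frac{2K}{p_0}.\tag{3}$$
Each $\mathbf M\in\{\mathbf Z_j,\mathbf D_j\}$ has two nonzero entries, and $P_{X,Y}(x,y)\le P_X(x)P_Y(y)/p_0$. Hence, for every fixed complex matrix $\mathbf G$,
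$$|\operatorname{tr}(\mathbf{GM})|\le\frac{2\|\mathbf G\|_{\rm s}}{p_0},\qquad\mathbb E|\operatorname{tr}(\mathbf{GM})|^2\le\frac{2\|\mathbf G\|_{\rm F}^2}{p_0}.\tag{4}$$

### A. Norm Bounds

Let $\bar{\mathbf Z}\triangleq\frac1n\sum_j\mathbf Z_j$, and let $\bar{\mathbf B}$ be its lower left block. The plug-in estimates $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ of [5] are the singular values of $\bar{\mathbf B}-\sqrt{P_Y}\sqrt{P_X}^{\rm T}$.

**Lemma 1** (Plug-in Bound)**.** *If $\lambda\ge\ell$, then*
$$\|\mathcal L(\hat\sigma)\|_u\le C\Big(k\sqrt{\ell/\lambda}+\sqrt{ku/\lambda}+u/\lambda\Big).$$

*Proof.* By (F1), $\mathcal L(\hat\sigma)\le S\triangleq\|\bar{\mathbf B}-\mathbf B\|_{(k)}$. Let $s_1,\dots,s_K$ be the singular values of $\bar{\mathbf B}-\mathbf B$. By (3), $\mathbf V\triangleq\mathbb E(\bar{\mathbf Z}-\mathbf A)^2$ has norm at most $1/\lambda$ and trace at most $2K/\lambda$. For $0<\theta\le\lambda/2$, (F4) and convexity give
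$$\mathbb E\sum_{i=1}^K\big(e^{\theta s_i}+e^{-\theta s_i}-2\big)\le\operatorname{tr}\big(e^{\theta^2\mathbf V}-\mathbf I\big)\le2K\big(e^{\theta^2/\lambda}-1\big).$$
By Jensen's inequality, $k\exp(\theta\,\mathbb ES/k)\le2Ke^{\theta^2/\lambda}$. Taking $\theta=\sqrt{\lambda\ell}/2$ yields $\mathbb ES\le Ck\sqrt{\ell/\lambda}$.

The variable $S$ is the supremum of $\langle\mathbf G,\bar{\mathbf B}-\mathbf B\rangle$ over contractions $\mathbf G$ of rank at most $k$. By (4), (F2) applies with $v=2k/\lambda$ and $b=4/\lambda$. ∎

**Lemma 2** (Pilot Estimate)**.** *Let $\mathbf U,\mathbf V$ be fixed matrices with orthonormal columns, where $\mathbf V$ has $m\ge u$ columns. Let $\mathbf H=\mathbf U^{\rm T}\mathbf{AV}$, and let $\hat{\mathbf H}$ be the Frobenius projection of $\bar{\mathbf H}=\mathbf U^{\rm T}\bar{\mathbf Z}\mathbf V$ onto the unit ball of the spectral norm. Then*
$$\big\|\,\|\hat{\mathbf H}-\mathbf H\|_{\rm F}^2\,\big\|_u\le Cm/\lambda.$$

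*Proof.* Put $r=\sqrt{m/\lambda}$, and let $S$ be the supremum of $\langle\mathbf G,\bar{\mathbf H}-\mathbf H\rangle$ over $\|\mathbf G\|_{\rm s}\le2$ and $\|\mathbf G\|_{\rm F}\le r$. By (3), $\mathbb E\|\bar{\mathbf H}-\mathbf H\|_{\rm F}^2\le r^2$. Thus (4) and (F2) give
$$\|S\|_{2u}\le C\big(r^2+r\sqrt{u/\lambda}+u/\lambda\big)\le Cr^2.$$
Since $\mathbf H$ lies in the ball, $\|\hat{\mathbf H}-\mathbf H\|_{\rm F}^2\le\langle\hat{\mathbf H}-\mathbf H,\bar{\mathbf H}-\mathbf H\rangle$. Rescaling $\hat{\mathbf H}-\mathbf H$ to Frobenius norm $r$ when necessary shows that $\|\hat{\mathbf H}-\mathbf H\|_{\rm F}\le\max\{r,S/r\}$. ∎

### B. Products of Weak Contractions

For $0\le t\le\lambda$, put $\gamma\triangleq t^2/\lambda\le t$ and
$$\mathbf W_j\triangleq\mathbf I+\frac{\mathrm it\mathbf Z_j-\gamma\mathbf D_j}n.$$
Because $\mathbb E\mathbf D_j=\mathbf I$, the damping term shrinks all modes equally on average, and a scalar factor can undo its effect.

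**Lemma 3** (Trace Concentration)**.** *Let $\mathbf R_1,\dots,\mathbf R_M$ be fixed orthogonal projections with mutually orthogonal ranges. Let $\boldsymbol\Pi_b\preceq\mathbf R_b$ be orthogonal projections of total rank $m\le K$. Define*
$$\phi_b(t)=\operatorname{tr}\big(\boldsymbol\Pi_be^{\mathrm it\mathbf R_b\mathbf A\mathbf R_b}\big),\qquad\hat\phi_b(t)=e^\gamma\operatorname{tr}\Big(\boldsymbol\Pi_b\prod_{j=1}^n\mathbf R_b\mathbf W_j\mathbf R_b\Big).$$
*Then, for $0\le t\le\lambda$,*
$$\Big\|\sum_{b=1}^M|\hat\phi_b(t)-\phi_b(t)|\Big\|_u\le Cte^{2t^2/\lambda}\left(\sqrt{\frac{m(M+u)}\lambda}+\frac{M+u}\lambda\right).$$

*Proof.* We first show that $\mathbf W_j$ is a contraction. On the coordinates $X_j,Y_j$,
$$\mathbf W_j-\mathbf I=\tfrac1n\mathbf D_j^{1/2}(\mathrm it\mathbf J-\gamma\mathbf I)\mathbf D_j^{1/2},$$
where $\mathbf J$ swaps the two coordinates. Elsewhere $\mathbf W_j-\mathbf I$ vanishes. Since $\mathbf D_j/n\preceq\mathbf I/\lambda$ and $t^2+\gamma^2\le2\gamma\lambda$,
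$$\mathbf W_j^*\mathbf W_j-\mathbf I\preceq\Big(-2\gamma+\frac{t^2+\gamma^2}\lambda\Big)\frac{\mathbf D_j}n\preceq\mathbf 0.$$

Next, fix $c_1,\dots,c_M\in\{\pm1,\pm\mathrm i\}$. The Doob martingale of $e^{-\gamma}\sum_bc_b\hat\phi_b(t)$ has increments $\operatorname{tr}(\mathbf G_j(\mathbf W_j-\mathbb E\mathbf W_j))$, where
$$\mathbf G_j=\sum_bc_b\,(\mathbf R_b\,\mathbb E[\mathbf W_1]\,\mathbf R_b)^{n-j}\,\boldsymbol\Pi_b\prod_{i<j}\mathbf R_b\mathbf W_i\mathbf R_b.$$
This matrix depends only on earlier samples. It is block diagonal with contractive blocks and has rank at most $m$, so $\|\mathbf G_j\|_{\rm s}\le1$ and $\|\mathbf G_j\|_{\rm F}^2\le m$. By (4), the increments are at most $8t/\lambda$ in modulus, and the total conditional variance is at most $8t^2m/\lambda$.

Apply (F3) to the real part and take a union bound over the $4^M$ choices of $(c_b)$. Since $\sum_b|z_b|\le\sqrt2\max_{(c_b)}\operatorname{Re}\sum_bc_bz_b$, integrating the tail proves the claim with $\mathbb E\hat\phi_b$ in place of $\phi_b$.

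It remains to bound the bias. On the range of $\mathbf R_b$, the matrix $\mathbf R_b\mathbb E[\mathbf W_1]\mathbf R_b$ is a contraction. It has the same eigenvectors as $\mathbf R_b\mathbf A\mathbf R_b$, with eigenvalues $1+z/n$, where $z=\mathrm ita-\gamma$ and $a\in[-1,1]$ is the corresponding eigenvalue of $\mathbf R_b\mathbf A\mathbf R_b$. Since $\operatorname{Re}z\le0$,
$$|(1+z/n)^n-e^z|\le n|1+z/n-e^{z/n}|\le\frac{|z|^2}{2n}\le\frac{t^2}n.$$
As $m\le1/p_0$, the total bias is at most $e^\gamma mt^2/n\le\gamma e^\gamma\le te^{2\gamma}/\sqrt\lambda$. ∎

### C. Recovery and Localization of Spectra

The next lemma passes from traces to the top $q$ entries of a spectrum, using a kernel of Jackson type.

**Lemma 4** (Fourier Inversion)**.** *Let $N$ be the counting function of $a_1,\dots,a_m$, and let $\phi(t)=\sum_je^{\mathrm ita_j}$. Let $1\le q\le m$ and $T>0$. From $m,q,T$ and any $\hat\phi$ with $\mathcal E\triangleq\int_0^T|\hat\phi(t)-\phi(t)|\,dt/t<\infty$, one can construct $\hat N$ such that, for every bounded interval $I$,*
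$$\int_I|\hat N-\min\{N,q\}|\le\frac{Cq\log(em/q)}T+|I|\,\mathcal E.$$

*Proof.* Let $d=2+\lceil\log(m/q)\rceil$, and let $V$ have density proportional to $(\sin x/x)^{2d}$. The normalizing integral is at least $2(\sin1)^{2d}$, so
$$\mathbb E\big[|V|\mathbb 1_{|V|>3}\big]\le\tfrac92(3\sin1)^{-2d}\le e^{-d}.$$
Put $\xi=2dV/T$ and $h=6d/T$. The characteristic function $\Phi$ of $\xi$ is real and vanishes outside $[-T,T]$. Fourier inversion gives
$$\mathbb EN(s-\xi)=\frac m2+\frac1\pi\int_0^T\Phi(t)\operatorname{Im}\big(e^{-\mathrm its}\phi(t)\big)\frac{dt}t.$$
Define $\hat N$ by substituting $\hat\phi$ for $\phi$ and capping the result at $q$. Then $\hat N$ is uniformly within $\mathcal E$ of $\min\{\mathbb EN(s-\xi),q\}$.

Let $\xi'=\xi\mathbb 1_{|\xi|\le h}$. Replacing $\xi$ by $\xi'$ changes $\mathbb EN(s-\xi)$ in $L^1(ds)$ by at most $m\,\mathbb E|\xi-\xi'|\le mhe^{-d}\le qh$. Both $\mathbb EN(s-\xi')$ and $N(s)$ lie between $N(s+h)$ and $N(s-h)$. After capping at $q$, the difference between these two envelopes integrates to $2qh$. ∎

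Lemma 4 is effective on short intervals, so we use a pilot estimate to divide the spectrum into short pieces. The following bounds need only Frobenius accuracy of the pilot, which Lemma 2 supplies at high confidence.

**Lemma 5** (Localization)**.** *Let $\mathbf H,\hat{\mathbf H}$ be symmetric $m\times m$ matrices, let $\mathbf E=\mathbf H-\hat{\mathbf H}$, and let $\alpha,\omega>0$.*

1) *Suppose the columns of $\mathbf U$ are orthonormal eigenvectors of $\hat{\mathbf H}$, and the remaining eigenvalues of $\hat{\mathbf H}$ are at most $s_1-\omega$. Then $N_{\mathbf U^{\rm T}\mathbf{HU}}\le N_{\mathbf H}$ and*
$$\int_{s_1}^\infty\big(N_{\mathbf H}-N_{\mathbf U^{\rm T}\mathbf{HU}}\big)\le\frac{\|\mathbf E\|_{\rm F}^2}{2\omega}.$$

2) *There is a partition of $\mathbb R$ into intervals $I_b$ of length $\omega$, determined by $\hat{\mathbf H},\alpha,\omega$, with the following property. If $\mathbf H_b$ is the compression of $\mathbf H$ to the spectral subspace of $\hat{\mathbf H}$ for $I_b$, then*
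$$\int\Big|N_{\mathbf H}-\sum_bN_{\mathbf H_b}\Big|\le\sqrt{\frac{2m\alpha}\omega}\,\|\mathbf E\|_{\rm F}+\frac{2\|\mathbf E\|_{\rm F}^2}\alpha.$$

*Proof.* 1) The first assertion is Cauchy interlacing. Let $\mathbf R=\mathbf{UU}^{\rm T}$, let $\boldsymbol\Pi$ be the spectral projection of $\mathbf H$ for $(s_1,\infty)$, and let $\tau=\operatorname{tr}(\boldsymbol\Pi(\mathbf I-\mathbf R))$. Then $\|\boldsymbol\Pi-\mathbf R\boldsymbol\Pi\mathbf R\|_{\rm F}^2\le2\tau$, and
$$\mathbf H-s_1\mathbf I=\mathbf R(\mathbf H-s_1\mathbf I)\mathbf R+(\mathbf I-\mathbf R)(\hat{\mathbf H}-s_1\mathbf I)(\mathbf I-\mathbf R)+(\mathbf E-\mathbf{RER}).$$
Taking inner products with $\boldsymbol\Pi$ gives
$$\int_{s_1}^\infty N_{\mathbf H}\le\int_{s_1}^\infty N_{\mathbf U^{\rm T}\mathbf{HU}}-\omega\tau+\sqrt{2\tau}\,\|\mathbf E\|_{\rm F}.$$
Maximizing over $\tau$ proves the claim.

2) Work in a basis where $\hat{\mathbf H}=\operatorname{diag}(h_i)$. By averaging over shifts, choose a grid of mesh $\omega$ such that at most $2m\alpha/\omega$ of the $h_i$ lie within $\alpha$ of a grid point. Write $\mathbf E=\mathbf E_0+\mathbf E_1+\mathbf E_2$. Here $\mathbf E_0$ contains the entries with $h_i,h_j$ in the same cell, $\mathbf E_1$ contains the other entries with $|h_i-h_j|\le\alpha$, and $\mathbf E_2$ contains the rest.

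The rank of $\mathbf E_1$ is at most $2m\alpha/\omega$. By (F1), deleting $\mathbf E_1$ costs at most the first term of the bound.

To delete $\mathbf E_2$, let $\mathbf S$ have entries $(\mathbf E_2)_{ij}/(h_i-h_j)$ on the support of $\mathbf E_2$ and zeros elsewhere. Then $\mathbf S$ is antisymmetric, $\|\mathbf S\|_{\rm F}\le\|\mathbf E\|_{\rm F}/\alpha$, and the commutator $[\mathbf S,\hat{\mathbf H}]$ equals $-\mathbf E_2$. Hence
$$\frac d{d\theta}\,e^{\theta\mathbf S}(\hat{\mathbf H}+\mathbf E_0+\theta\mathbf E_2)e^{-\theta\mathbf S}=e^{\theta\mathbf S}[\mathbf S,\mathbf E_0+\theta\mathbf E_2]e^{-\theta\mathbf S}.$$
For $\theta\in[0,1]$, the right side has nuclear norm at most $2\|\mathbf E\|_{\rm F}^2/\alpha$. Integrate and apply (F1), noting that $e^{\mathbf S}$ is orthogonal and $\hat{\mathbf H}+\mathbf E_0=\bigoplus_b\mathbf H_b$. ∎

**Proposition 6** (Spectrum of a Compression)**.** *Let $\mathbf U$ be a fixed matrix with $q$ orthonormal columns, where $u\le q\le K$, and let $\mathbf H=\mathbf U^{\rm T}\mathbf{AU}$. Put $\Gamma=q/(u+\sqrt\lambda)$, and suppose that $\lambda\ge1$ and $\log\Gamma\le16\lambda$. From two independent samples of size $n$, one can construct $\hat N$ with*
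$$\Big\|\int|\hat N-N_{\mathbf H}|\Big\|_u\le\frac{Cq}{\sqrt{\lambda\log(e+\Gamma)}}.$$

*Proof.* Obtain the symmetric pilot $\hat{\mathbf H}$ of Lemma 2 from the first sample, and put $\mathbf E=\mathbf H-\hat{\mathbf H}$. If $\Gamma\le e$, then $N_{\hat{\mathbf H}}$ suffices, by (F1) and $\|\mathbf E\|_*\le\sqrt q\|\mathbf E\|_{\rm F}$. Otherwise, set
$$\alpha=\frac{\Gamma^{1/16}}{\sqrt\lambda},\qquad\omega=\frac{\Gamma^{3/16}}{\sqrt\lambda},\qquad T=\frac{\sqrt{\lambda\log\Gamma}}4\le\lambda,$$
and apply part 2 of Lemma 5. Since $\|\hat{\mathbf H}\|_{\rm s}\le1$, the number $M$ of nonempty blocks is at most $\min\{q,4\sqrt\lambda\}$.

Let $q_b$ be the size of block $b$, and let $I_b^+$ be $I_b$ extended by $\omega$ on each side. Condition on the first sample, and apply Lemma 3 to the second, with $\boldsymbol\Pi_b=\mathbf R_b$ the projection onto block $b$ (embedded by $\mathbf U$). Define $\hat N_b$ on $I_b^+$ by Lemma 4 with both size parameters equal to $q_b$, and let $\mathcal E_b$ be its Fourier error. Set $\hat N_b=q_b$ to the left of $I_b^+$ and $\hat N_b=0$ to its right. Let $\hat N=\sum_b\hat N_b$.

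By (F1) and the inequality $(|x|-\omega)_+\le x^2/(4\omega)$, the errors outside the intervals $I_b^+$ total at most $\|\mathbf E\|_{\rm F}^2/(4\omega)$. By Lemma 2, this term and the localization error together have $u$-norm at most $C\Gamma^{-1/16}q/\sqrt\lambda$.

Inside the intervals, the errors total at most $Cq/T+3\omega\sum_b\mathcal E_b$. Since $M+u\le2q$ and $\lambda\ge1$, Lemma 3 and Minkowski's inequality give
$$\Big\|3\omega\sum_b\mathcal E_b\Big\|_u\le C\omega T\,\Gamma^{1/8}\sqrt{\frac{q(M+u)}\lambda}\le C\,\Gamma^{-3/16}\sqrt{\log\Gamma}\,\frac q{\sqrt\lambda}.$$
Every term is at most $Cq/\sqrt{\lambda\log\Gamma}$. ∎

## III. Sample Complexity Analysis

We now state the main result. Define
$$\Psi\triangleq\begin{cases}
k\min\left\{1,\ \dfrac1{\sqrt\lambda}\left(\dfrac\ell{\sqrt L}+\dfrac1{\sqrt{\log(e+k/\sqrt\lambda)}}+\sqrt{\dfrac uk}\right)\right\},&\lambda\ge L,\\[3ex]
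k\min\left\{1,\ \dfrac{\ell\log(eL/\lambda)}L\right\},&\lambda<L.
\end{cases}\tag{5}$$

**Theorem 7** (Optimal Tail Bound)**.** *There are absolute constants $c,C>0$ such that the following hold for all alphabets, $p_0$, and $k$ as in section I-A, all $n\ge1$, and all $u\ge2$.*

1) *Some estimator satisfies, for every $P_{X,Y}\in\mathcal P$,*
$$\|\mathcal L(\tilde\sigma)\|_u\le C\Psi,\qquad\text{and hence}\qquad\mathbb P\big(\mathcal L(\tilde\sigma)\ge eC\Psi\big)\le e^{-u}.$$

2) *For every estimator, possibly randomized, some $P_{X,Y}\in\mathcal P$ satisfies*
$$\mathbb P\big(\mathcal L(\tilde\sigma)\ge c\Psi\big)>e^{-u}.$$

The two parts are proved in sections III-A and III-B. Taking $u=2$ shows that the minimax squared $\ell^1$-risk is of order $\Psi^2$, which also sharpens [5, Corollary 5].

**Corollary 8** (Sample Complexity)**.** *There is an absolute constant $c_0>0$ such that for $0<\delta\le c_0k\ell/L$, the least $n$ at which some estimator has $\mathbb P(\mathcal L\ge\delta)\le e^{-u}$ throughout $\mathcal P$ is of the order given in (2).*

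*Proof.* If $\lambda<L$, or if the minimum in (5) equals $1$, then $\Psi\ge k\ell/L\ge\delta/c_0$. Part 2 of Theorem 7 excludes these cases when $c_0$ is small.

Otherwise, $\Psi$ is the sum of $k\ell/\sqrt{\lambda L}$, $f(k/\sqrt\lambda)$, and $\sqrt{ku/\lambda}$, where $f(x)=x/\sqrt{\log(e+x)}$. We have $f(\delta\sqrt{\log(e+\delta)})\asymp\delta$, and $f(ax)\ge\sqrt af(x)$ for $a\ge1$. Thus each term is of order $\delta$ when $n$ equals the corresponding summand of (2), and decreases at least as fast as $n^{-1/4}$. Since (2) exceeds $L/p_0$, the two parts of Theorem 7 give the claim. ∎

To compare with (1), note that $\Psi\le C(k\sqrt{\ell/\lambda}+\sqrt{ku/\lambda})$ and $k\ell\le K\le1/p_0$. So $\Psi$ never exceeds a constant multiple of the error $\sqrt{ku/(\lambda p_0)}$ guaranteed by (1). Three special cases show the size of the gain.

- For $k=1$ and $\delta\le c_0$, the sample complexity is of order $(\log K+u)/(p_0\delta^2)$, whereas (1) gives $u/(p_0^2\delta^2)$.
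- For $k\asymp K$ and $\delta=\varepsilon k$ with $K^{-0.99}\le\varepsilon\le c/\log K$, it is of order $1/(p_0\varepsilon^2\log K)$ for every $2\le u\le K^{0.99}$. In this range, higher confidence costs only a constant factor.
- For $k\asymp K=1/p_0$, $u=2$, and $n=K^{1-a}$ with fixed $a\in(0,1)$, the optimal error per mode is of order $a$ for large $K$, although most symbols are never observed.

### A. Estimation of Dominant Maximal Correlations

*Proof of part 1 of Theorem 7.* Put $q=k+1$, and let $N$ be the counting function of the $2K$ numbers $\pm\sigma_0,\dots,\pm\sigma_{K-1}$. Given any function $\hat N$, define
$$\tilde\sigma_i=\int_0^1\min\{1,(\hat N(s)-i)_+\}\,ds,\qquad1\le i\le k.$$
This formula returns $\sigma_i$ when $\hat N=\min\{N,q\}$. Therefore
$$\mathcal L(\tilde\sigma)\le\int_0^1|\hat N-\min\{N,q\}|.\tag{6}$$

The exponential sum associated with $N$ is $\phi(t)=2\sum_i\cos(t\sigma_i)=2\operatorname{tr}(\boldsymbol\Pi e^{\mathrm it\mathbf A})$, where $\boldsymbol\Pi$ projects onto the $\mathcal X$ coordinates. Lemma 3 with $M=1$ and $\mathbf R_1=\mathbf I$ gives an estimate satisfying
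$$\|\hat\phi(t)-\phi(t)\|_u\le Cte^{2t^2/\lambda}\big(\sqrt{Ku/\lambda}+u/\lambda\big),\qquad0\le t\le\lambda.\tag{7}$$
We will also use that $L>\ell$ implies $u<k$ and $u=Ke^{1-L}$.

*Case 1: $\lambda\ge L$ and $L<16\ell$.* Use the plug-in estimates, clipped to $[0,1]$. Their loss is at most $k$ and obeys Lemma 1. This suffices because $\sqrt\ell\le4\ell/\sqrt L$, and $u/\lambda\le\sqrt{ku/\lambda}$ whenever $\sqrt{ku/\lambda}\le k$.

*Case 2: $\lambda\ge L\ge16\ell$.* Split the data into three samples of size $\lfloor n/3\rfloor$. Within this case, let $\lambda$ refer to one such sample. This changes $\lambda$ by a factor of at most $4$, so now $\lambda\ge L/4\ge4$. Set
$$T=\sqrt{\lambda L}/4\le\lambda,\qquad\omega=e^{L/8}/\sqrt\lambda.$$
Estimate $\mathbf B$ from the first sample by Lemma 2, and let $\hat{\mathbf A}$ be the dilation of this estimate. Let $\mathbf U$ contain the top $q$ eigenvectors of $\hat{\mathbf A}$, and let $\hat s$ be its $q$th largest eigenvalue. Put $\mathbf H=\mathbf U^{\rm T}\mathbf{AU}$ and $\mathbf E=\mathbf A-\hat{\mathbf A}$. We define $\hat N$ in three regions and bound the contribution of each to (6).

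- For $s<\hat s-\omega$, set $\hat N=q$. By (F1), the contribution is at most $\sum_{i=0}^k(\hat s-\omega-\sigma_i)_+\le\|\mathbf E\|_{\rm F}^2/(4\omega)$.
- For $|s-\hat s|\le\omega$, apply Lemma 4 to the estimate in (7), computed from any of the three samples. The contribution is at most $Ck\ell/T+2\omega\mathcal E$, where $\|\mathcal E\|_u\le CTe^{L/8}\sqrt{Ku/\lambda}\le CKe^{-L/4}$.
- For $s>\hat s+\omega$, use the estimate of $N_{\mathbf H}$ from Proposition 6, computed from the last two samples conditionally on the first. Its hypotheses hold because $u<k$ and $\log\Gamma\le L\le4\lambda$. Here $N_{\mathbf H}\le\min\{N,q\}\le N$. By part 1 of Lemma 5, the contribution is at most the error in Proposition 6 plus $\|\mathbf E\|_{\rm F}^2/(2\omega)$.

Adding these bounds and using Lemma 2 gives
$$\|\mathcal L(\tilde\sigma)\|_u\le\frac C{\sqrt\lambda}\left(\frac{k\ell}{\sqrt L}+Ke^{-L/8}+\frac k{\sqrt{\log(e+\Gamma)}}\right).$$
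Since $\ell\le L/16$, we have $Ke^{-L/8}\le ke^{-L/16}\le Ck/\sqrt L$. Moreover, $\Gamma\ge\frac12\min\{k/u,k/\sqrt\lambda\}$ and $k/u=e^{L-\ell}\ge e^{L/2}$. Hence
$$\frac1{\sqrt{\log(e+\Gamma)}}\le\frac C{\sqrt L}+\frac C{\sqrt{\log(e+k/\sqrt\lambda)}}.$$
Together with $\mathcal L\le k$, this proves the claim in this case.

*Case 3: $\lambda<L$.* Put $v=\log(eL/\lambda)>1$ and $T=L/(216v)$. If $T<\ell$, then $\Psi\ge k/216$ and the zero estimate suffices. So assume $T\ge\ell$, which implies $L>\ell$.

Since (7) need not cover $[0,T]$, we extrapolate. Let $\tau=Te^{-v}\le\lambda/4$ and $r=\lceil8T\rceil\le9T$. Let $\tilde\phi$ be the polynomial of degree at most $r$ that interpolates $\hat\phi$ at the nodes $j\tau/r$, $0\le j\le r$. The error of $\hat\phi$ at $0$ is zero. By (7), its $u$-norm at each other node is at most
$$Ce^{L/8}\big(\sqrt{LKu}+u\big)\le CKe^{-L/4}.$$
For $t\in[0,T]$, the Lagrange basis polynomials $\Lambda_j$ satisfy
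$$\sum_{j=1}^r|\Lambda_j(t)|\le\sum_{j=1}^r\frac{tT^{r-1}}{(\tau/r)^r\,j!\,(r-j)!}\le\frac tT\Big(\frac{2eT}\tau\Big)^r\le\frac tTe^{3vr}\le\frac tTe^{L/8}.$$
Since $|\phi^{(r+1)}|\le2K$, the interpolation remainder for $\phi$ is at most $2KtT^r/(r+1)!\le2K(t/T)e^{-8T}$. Consequently,
$$\Big\|\int_0^T|\tilde\phi-\phi|\frac{dt}t\Big\|_u\le CK\big(e^{-L/8}+e^{-8T}\big)\le Cke^{-7T}\le\frac{Ck}T.$$
Lemma 4 with $I=[0,1]$ and (6) now give $\|\mathcal L(\tilde\sigma)\|_u\le Ck\ell/T\le C\Psi$. ∎

### B. Lower Bounds

We begin with a family of distributions whose marginals do not depend on its parameters. Let $m\le K/2$ and $\theta\in[\frac12,\frac34]^m$. Draw a hidden label that equals each $i\in\{1,\dots,m\}$ with probability $2p_0$, and equals $0$ otherwise. Label $0$ produces the pair $(0,0)$. Label $i$ tosses a coin with heads probability $\theta_i$. Heads produces $(i,i)$ or $(0,0)$, and tails produces $(i,0)$ or $(0,i)$, with equal probabilities in both cases.

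Each marginal gives mass $p_0$ to every $i\ge1$. Now replace each $0$ by an independent uniform choice among the remaining symbols of its alphabet. The resulting law belongs to $\mathcal P$. This replacement multiplies the DTM on both sides by isometries, so it preserves the nonzero singular values.

Before the replacement, the joint probability matrix is symmetric and diagonally dominant. Its DTM is therefore positive semidefinite, with principal submatrix $\operatorname{diag}(\theta)$. Writing $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$, Cauchy interlacing gives
$$\theta_{(i+1)}\le\sigma_i\le\theta_{(i)},\qquad1\le i<m.\tag{8}$$

We next construct two priors with equal moments but separated upper quantiles. The factor $\log(1/\beta)$ below is the source of $\ell$ in (5).

**Lemma 9** (Separated Quantiles)**.** *Let $0<\beta\le1/11$ and let $r\ge1$ be an integer. There are probability measures $\mu,\nu$ on $[-1,1]$ with the same first $r$ moments, and a number $\epsilon\ge c\min\{1,\log(1/\beta)/r\}$, such that $\mu(\{\epsilon\})\ge\beta$ and $\nu((0,1])\le\beta/400$.*

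*Proof.* Let $d=\lfloor\log(1/\beta)/\log11\rfloor\ge1$ and $\epsilon=\min\{1,10^{-4}d/r\}$. Let $p$ be a real polynomial of degree at most $r$, and write $\|p\|_I$ for its supremum norm on $I$. Bernstein's growth inequality states that $|p(\cos(a+\mathrm ib))|\le e^{r|b|}\|p\|_{[-1,1]}$. Since $|\cos(a+\mathrm ib)|\ge|b|$, we get $|p(z)|\le e^{r|z|}\|p\|_{[-1,1]}$ for all complex $z$.

Interpolate $p$ at the nodes $-j\epsilon/d$, $0\le j<d$, and evaluate at $\epsilon$. The absolute Lagrange weights sum to at most $(4d)^{d-1}/(d-1)!\le11^d/4$. By Cauchy's estimate on circles of radius $d/r$, the remainder is at most
$$(2\epsilon)^d(r/d)^de^{r\epsilon+d}\|p\|_{[-1,1]}\le\|p\|_{[-1,1]}/400.$$
Thus
$$|p(\epsilon)|\le\frac{\|p\|_{[-1,0]}}{4\beta}+\frac{\|p\|_{[-1,1]}}{400}.$$
By the Hahn–Banach and Riesz theorems, there are signed measures $\tau_1$ on $[-1,0]$ and $\tau_2$ on $[-1,1]$, of total variation at most $1/(4\beta)$ and $1/400$, such that $p(\epsilon)=\int p\,d(\tau_1+\tau_2)$ for all such $p$.

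Let $\delta_\epsilon$ be the unit mass at $\epsilon$. The positive measures $\beta(\delta_\epsilon+\tau_1^-+\tau_2^-)$ and $\beta(\tau_1^++\tau_2^+)$ have equal moments of orders $0,\dots,r$, and their common mass is less than $1$. Adding the missing mass at $0$ gives $\mu$ and $\nu$. ∎

**Lemma 10** (Indistinguishable Groups)**.** *Let $M,b,g,r$ be positive integers and $w>0$, with*
$$Mb\le\frac K2,\quad(M-1)b+g\le k,\quad220g\le b,\quad Mw\le\frac18,\quad\eta\triangleq\Big(\frac{240\lambda w^2}r\Big)^{r/2}\le\frac gb.$$
*Take $\epsilon$ from Lemma 9 with $\beta=20g/b$. There are a prior on $\mathcal P$ and $M$ disjoint subsets of $\{1,\dots,k\}$ such that, on each subset, every estimator incurs loss at least $gw\epsilon/4$ with probability at least*
$$0.4(1-\eta)^b-0.5e^{-4n}.$$

*Proof.* Use $m=Mb$ parameters, in $M$ groups of size $b$. Group $j$ has center $c_j=\frac34-(2j-1)w$. An independent fair coin selects $\mu$ or $\nu$ for each group. Its parameters are $c_j+w\zeta$, with the $\zeta$ drawn i.i.d. from the selected measure. The groups occupy consecutive subintervals of $[\frac12,\frac34]$. The $j$th index set is $\{(j-1)b+i:g/2<i\le g\}$.

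Draw a Poisson number of samples with mean $8n$, and give the estimator the first $n$. By the Chernoff bound, fewer than $n$ are available with probability at most $(8e^{-7})^n\le e^{-4n}$. The numbers of heads and tails for label $i$ are independent Poisson variables with means $16\lambda\theta_i$ and $16\lambda(1-\theta_i)$. They are independent across labels, and the data can be generated from them without knowing $\theta$.

Fix a label in group $j$, and let $F_\zeta$ be the likelihood ratio of its counts at $c_j+w\zeta$ relative to $c_j$. Under $c_j$,
$$\mathbb E[F_\zeta F_{\zeta'}]=e^{y\zeta\zeta'},\qquad y=\frac{16\lambda w^2}{c_j(1-c_j)}\le86\lambda w^2<r.$$
By Cauchy–Schwarz and moment matching, the squared total variation distance between the two mixtures of counts is at most
$$\frac14\sum_{a>r}\frac{y^a}{a!}\Big(\int\zeta^a\,d(\mu-\nu)\Big)^2\le\Big(\frac{ey}r\Big)^r\le\eta^2.$$

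Couple the two versions of group $j$ independently across labels, so that each pair of counts agrees with probability at least $1-\eta$. Keep all other groups and all auxiliary randomness identical. All counts then agree with probability at least $(1-\eta)^b$.

Conditionally on agreement, the labels remain i.i.d. In the $\mu$ version, the number of parameters equal to $c_j+w\epsilon$ is binomial with mean at least $b(\beta-\eta)\ge19g$. By Chebyshev's inequality, it exceeds $g$ with probability at least $0.94$. In the $\nu$ version, the expected number of parameters above $c_j$ is at most $g/(20(1-\eta))$. By Markov's inequality, this number is at most $g/2$ with probability at least $0.89$.

When both events occur, (8) shows that the two spectra differ by at least $w\epsilon$ at every index of the $j$th set, which has at least $g/2$ elements. With probability at least $0.8(1-\eta)^b-e^{-4n}$, this separation holds while the estimator returns the same answer in both versions. One version then has loss at least $gw\epsilon/4$ on that set. Averaging over the two versions proves the lemma. ∎

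*Proof of part 2 of Theorem 7.* It suffices to establish each term of (5) separately.

*Step 1: the confidence term.* Take $m=\min\{k,\lfloor K/2\rfloor\}\ge k/2$, with all parameters equal to a common $\theta$. Then $\sigma_1=\dots=\sigma_{m-1}=\theta$ and $\sigma_m=(\theta-mp_0)/(1-mp_0)$. Compare $\theta=\frac12+w$ with $\theta=\frac12$, where $w=\frac14\min\{1,\sqrt{u/(2m\lambda)}\}$.

The two spectra are at distance at least $mw$. Revealing the labels and coins shows that the Kullback–Leibler divergence $D$ between the samples is at most $n\cdot2mp_0\cdot4w^2\le u/4$. The Bretagnolle–Huber inequality [27] says that the two error probabilities of any test sum to at least $\frac12e^{-D}$. So, under one of the two laws,
$$\mathcal L\ge mw/2\ge c\min\{k,\sqrt{ku/\lambda}\}$$
with probability at least $\frac14e^{-u/4}>e^{-u}$.

This proves the theorem when $K<440$, since $k,\ell,L$ are then bounded. It also proves it when $n\le u$, since then $\lambda\le u/k$. Henceforth assume $K\ge440$ and $n>u$.

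*Step 2: the terms involving $\ell$.* Take $M=1$, $b=\lfloor K/2\rfloor$, and $g=\min\{k,\lfloor b/220\rfloor\}$. Then $g\ge ck$ and $\log(b/(20g))\ge c\ell$. For some absolute constant $C_1\ge1$,
$$\min\{g,u/10\}/b\ge e^{-C_1L}.$$
We choose $r$ and $w$ so that $\eta\le e^{-C_1L}$.

- If $\lambda\ge L$, take $w=\frac1{20}\sqrt{L/\lambda}$ and $r=\lceil2C_1L\rceil$. Then $240\lambda w^2/r\le1/e$, and $gw\epsilon\ge ck\ell/\sqrt{\lambda L}$.
- If $\lambda<L$, put $v=\log(eL/\lambda)$, and take $w=\frac1{20}$ and $r=\lceil4C_1L/v\rceil$. Then $240\lambda w^2/r\le0.15\,ve^{1-v}\le e^{-v/2}$, and $gw\epsilon\ge ck\min\{1,\ell v/L\}$.

In both cases Lemma 10 applies, and $(1-\eta)^b\ge e^{-2\eta b}\ge e^{-u/5}$. The loss is therefore at least $gw\epsilon/4$ with probability at least $0.4e^{-u/5}-0.5e^{-4u}>e^{-u}$.

*Step 3: the remaining term.* Let $\lambda\ge L$, $x=k/\sqrt\lambda$, and $b=\max\{220,\lceil x^2\rceil\}$. We need a lower bound of order $x/\sqrt{\log(e+x)}$.

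If $b>k/2$, then $\log(e+x)\ge c\log(ek)$. Since $L\le\ell\log(ek)$, we have $\ell/\sqrt L\ge1/\sqrt{\log(ek)}$, so Step 2 already gives the bound.

Otherwise, take
$$M=\Big\lfloor\frac k{2b}\Big\rfloor,\quad g=\Big\lfloor\frac b{220}\Big\rfloor,\quad r=\lceil2\log(10b)\rceil,\quad w=\frac1{20}\sqrt{\frac{\log b}\lambda}.$$
Then $Mw\le x\sqrt{\log b}/(40b)\le1/40$ and $\eta\le e^{-r/2}\le1/(10b)$. By Lemma 10, the expected fraction of index sets with loss at least $gw\epsilon/4$ exceeds $1/3$. This fraction is therefore at least $1/9$ with probability at least $1/4>e^{-u}$. On that event, since $\epsilon\ge c/\log b$,
$$\mathcal L\ge\frac{Mgw\epsilon}{36}\ge\frac{cx}{\sqrt{\log b}}\ge\frac{cx}{\sqrt{\log(e+x)}}.$$

Each probability bound under a prior holds for at least one distribution in its support. This completes the proof. ∎

### C. Suboptimality of the Plug-in Estimator

When $k\le K^{0.99}$, we have $\ell\asymp L$, so Lemma 1 and Theorem 7 show that the clipped plug-in estimator is optimal. For large $k$, no sharper analysis of that estimator could give Theorem 7.

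**Proposition 11** (Plug-in Lower Bound)**.** *Let $X,Y$ be independent and uniform on $K$ symbols, with $p_0=1/K$ and $\lambda\ge1$. Then $\mathbb E\mathcal L(\hat\sigma)\ge0.3\,k/\sqrt\lambda$.*

*Proof.* Here $\sigma_i=0$ for $i\ge1$. The $\hat\sigma_i$ are the singular values of an average of $n$ i.i.d. centered matrices $\mathbf M$ with $\|\mathbf M\|_{\rm F}^2=K^2-1$, $\mathbb E\mathbf M^{\rm T}\mathbf M\preceq K\mathbf I$, and $\mathbb E\mathbf{MM}^{\rm T}\preceq K\mathbf I$. In the fourth-moment expansion, only terms with four equal indices or two pairs of equal indices survive. Each of the three pairings contributes at most $K^3$, by Cauchy–Schwarz. Thus
$$\mathbb E\sum_i\hat\sigma_i^2=\frac{K^2-1}n\ge\frac{3K}{4\lambda},\qquad\mathbb E\sum_i\hat\sigma_i^4\le\frac{K^4}{n^3}+\frac{3K^3}{n^2}\le\frac{4K}{\lambda^2}.$$
Hölder's inequality gives $\mathbb E\sum_i\hat\sigma_i\ge(3K/(4\lambda))^{3/2}(4K/\lambda^2)^{-1/2}\ge0.3K/\sqrt\lambda$. The top $k$ values make up at least a fraction $k/K$ of this sum. ∎

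For $k\asymp K$ and $\log(eK)\le\lambda\le K$, the plug-in risk therefore exceeds the minimax risk by a factor of order $\sqrt{\log K}$.

Theorem 7 settles the order of the error in the setting of [5, Theorem 3]. Its constants have not been optimized, so (1) may be numerically better on small alphabets. The estimator depends on $u$ and, like that of [5], uses the marginals. We leave open whether one estimator can serve all confidence levels, and how (5) changes when the marginals are unknown.
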